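\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\one{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Quantile Crossing in Growing Dimension: A Sharp Threshold, a Limit Law and the Effect of the ReLU Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when linear regression quantiles cross, how often they cross, and what a non-crossing penalty does to them. Consider $n$ observations, $p=o(n)$ coefficients, two quantile levels a distance $\delta$ apart, and a rectified linear unit (ReLU) penalty with parameter $\lambda\ge0$. For a class of designs that includes all log-concave distributions, we give non-asymptotic bounds showing that the probability of crossing at a new covariate vanishes whenever $\delta+\lambda\gg p/n$. For Gaussian designs with $p\to\infty$, we show that this scale is sharp. If $n\delta/p\to c\in(0,\infty)$, the crossing rate of separately fitted quantiles converges to an explicit number $\Psi(c)\in(0,1/2)$, which depends on neither the quantile level nor the error distribution. A penalty $\lambda\gg p/n$ removes the crossing but soft-thresholds the gap between the curves at $\delta=p/(2n)$. Below this spacing the two fitted curves coincide exactly, and no choice of $\lambda$ orders them strictly. The proofs combine an exact description of the sample as seen from one regression quantile with Gaussian comparison inequalities.
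\end{abstract}

{\it Keywords:} High-dimensional regression; Non-crossing quantile curves; Phase transition; Regression rank scores; ReLU penalty

\section{Introduction}

How finely a conditional distribution can be resolved from data is a basic question in quantile regression. Regression quantiles (Koenker and Bassett, 1978) are fitted one level at a time. They are ordered at the mean of the design (Bassett and Koenker, 1982), but elsewhere they may cross. Crossing produces negative density estimates and prediction intervals that fail to be nested.

Many remedies are available. They include parallel planes (Koenker, 1984), restricted regression quantiles (He, 1997), constrained fitting (Takeuchi et al., 2006; Bondell et al., 2010) and rearrangement (Chernozhukov et al., 2010). Szendrei et al.\ (2024) related non-crossing constraints to fused shrinkage of the slopes, and Huber et al.\ (2026) studied a soft Bayesian constraint. Tang, Shen, Lin and Huang (2022) added a ReLU penalty to the check loss and used the resulting curves for conformal prediction. In their experiments with neural networks, the crossing rate on test data grows with the dimension, and the penalty reduces it. Their theorems do not address this rate. This leaves three questions, which arise already for linear fits. How does the crossing rate depend on the dimension? How large must the penalty be? What is the price of using it?

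In fixed dimension, Neocleous and Portnoy (2008) proved that regression quantiles are asymptotically ordered on grids whose mesh decreases slowly enough. Portnoy (2012), also in fixed dimension, used the finite-sample density to approximate the quantile process with an error of order $1/n$ up to logarithms. In growing dimension, the Bahadur representations of Belloni et al.\ (2019) and Pan and Zhou (2021) have remainder bounds no smaller than $(p/n)^{3/4}$, so they give no information about more closely spaced levels. When $p/n$ has a positive limit, exact asymptotics are known for a single M-estimator (El Karoui et al., 2013; Thrampoulidis et al., 2018), for the coverage of a single regression quantile (Bai et al., 2021), and for pairs of regularized least squares estimators (Celentano and Montanari, 2024). For $p=o(n)$, crossing is decided at a scale of smaller order than the estimation error $\sqrt{p/n}$ of either curve. We are not aware of a sharp threshold in growing dimension, or of a limit law for the crossing rate.

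Our contributions are as follows, where $\delta$ is the spacing of the two levels and $\lambda$ is the penalty parameter.
\begin{itemize}
\item For general designs and heteroscedastic errors, the gap between the two curves is estimated with error $O(\sqrt{\delta p/n}+p/n)$, with no logarithmic factor. The crossing rate vanishes whenever $\delta+\lambda\gg p/n$.
\item For Gaussian designs, we find the exact limit of the crossing rate in the critical window $\delta\asymp p/n$. The only growth conditions are $p\to\infty$ and $p/n\to0$.
\item In this window, a penalty $\lambda\ll p/n$ has no effect, while $\lambda\gg p/n$ replaces the spacing $\delta$ by $\{\delta-p/(2n)\}_+$. For every penalty strength we find the exact spacing below which the two curves, intercepts included, fuse into one.
\end{itemize}

\section{Non-crossing linear quantile regression}

\subsection{The ReLU penalty and the crossing rate}

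Let $X\in\R^d$, $d\ge1$, have law $\nu$, and let $f_\tau(x)$ be the $\tau$-quantile of $Y$ given $X=x$. Write $Z=(1,X^\top)^\top$ and $z=(1,x^\top)^\top$. For levels $\tau_1<\tau_2$, put
\[
p=d+1,\qquad \kappa=p/n,\qquad \delta=\tau_2-\tau_1 .
\]
Let $\rho_\tau(r)=r\{\tau-\one(r\le0)\}$ and $r_\pm=\max(\pm r,0)$. The criterion of Tang et al.\ (2022), applied to linear functions, gives
\begin{equation}\label{est}
(\tilde b_1,\tilde b_2)\in\arg\min_{b_1,b_2\in\R^p}\sum_{i=1}^n\Big[\rho_{\tau_1}(Y_i-Z_i^\top b_1)+\rho_{\tau_2}(Y_i-Z_i^\top b_2)+\lambda\{Z_i^\top(b_1-b_2)\}_+\Big]
\end{equation}
and $\hat f_j(x)=z^\top\tilde b_j$. The choice $\lambda=0$ gives the separately fitted regression quantiles. The choice $\lambda=\infty$ stands for the constraint of no crossing at the training points. Our results hold for every minimizer. The crossing rate is
\[
\mathrm{CR}=\nu\{x:\hat f_2(x)<\hat f_1(x)\}.
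\]

\subsection{Two universal functions}

Let $G$ be standard normal with distribution function $\Phi$, and let
\[
g(x)=\begin{cases}x^2-|x|^3/3,&|x|\le1,\\ |x|-1/3,&|x|>1.\end{cases}
\]
For $c>0$, define $s_c>0$ and the \emph{crossing function} $\Psi$ by
\begin{equation}\label{fix}
s_c^2=\E\,g(c+s_cG),\qquad \Psi(c)=\Phi(-c/s_c).
\end{equation}
For $u\in\R$ and $s\ge0$, let
\[
B(u,s)=\sup_{t>0}\Big\{\E\int_0^1(1-\gamma)(|u+sG|-t\gamma)_+\,d\gamma-\frac{s^2}{2t}\Big\}.
\]
The \emph{fusion threshold} is
\[
c^*(\ell)=\inf_{s\ge0}\{B(1,s)+2\ell\,\E(1+sG)_-\}\quad(0<\ell<\infty),\qquad c^*(\infty)=1/2 .
\]

\begin{lemma}\label{fun}
(i) For $c>0$, the equation in (\ref{fix}) has exactly one root in $[0,\infty)$, and it is positive. For $c=0$ its only root is $0$. The function $\Psi$ decreases continuously and strictly from $1/2$ to $0$. Moreover, $1/2-\Psi(c)\asymp c^{1/3}$ as $c\to0$, and $s_c^2=c-1/3+o(1)$ as $c\to\infty$.

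(ii) The function $B$ is nonnegative, continuous and positively homogeneous. It satisfies $B(u,0)=|u|/2$, and $B(u,s)>0$ for $u\ne0$. Also $0<c^*(\ell)\le1/2$, and $c^*(\ell)\uparrow1/2$ as $\ell\to\infty$.
\end{lemma}

\section{Theoretical properties}

The fitted curves are affine equivariant, so we standardize $X$ to have mean zero and identity covariance. The law of $(X,Y)$ and the quantities $d,\tau_1,\tau_2,\lambda$ may all depend on $n$. We use the following conditions, with a fixed constant $K\ge2$.
\begin{itemize}
\item[(C1)] The observations are i.i.d.\ copies of $(X,Y)$. The vector $X$ has a density bounded by $K^d$, and $\E\exp(|Z^\top v|/K)\le2$ for all unit vectors $v\in\R^p$.
\item[(C2)] For $j=1,2$, we have $\tau_j\in[1/K,1-1/K]$ and $f_{\tau_j}(x)=z^\top b_{\tau_j}$ for some $b_{\tau_j}\in\R^p$.
\item[(C3)] The conditional density $q(y\mid x)$ of $Y$ is bounded by $K$ and is $K$-Lipschitz in $y$. Also $q(f_{\tau_j}(x)\mid x)\ge1/K$ for $j=1,2$.
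\item[(C4)] The vector $X$ is Gaussian and is independent of $Y-f_{\tau_1}(X)$. Also $p\to\infty$ and $p/n\to0$.
\end{itemize}
Condition (C1) holds for the uniform law on a cube. It holds for every standardized log-concave law with a universal $K$, by Borell's lemma and the slicing theorem of Klartag and Lehec (2025). Conditions (C2) and (C3) allow heteroscedasticity. Condition (C4) is needed only for the exact limits.

\begin{theorem}[Non-asymptotic bounds]\label{t1}
Assume (C1)--(C3). For each $\epsilon\in(0,1)$ there is $C=C(K,\epsilon)$ with the following property. If $\kappa\le1/C$ and $\lambda\in[0,\infty]$, then with probability at least $1-\epsilon^p$,
\begin{gather}
\|(\hat f_2-\hat f_1)-(f_{\tau_2}-f_{\tau_1})\|_{L^2(\nu)}\le C(\sqrt{\delta\kappa}+\kappa),\label{mod}\\
\mathrm{CR}\le\min\Big\{2\exp\Big(-\frac1C\sqrt{\frac\delta\kappa}\Big),\ \ C\,\frac{\sqrt{\delta\kappa}+\kappa}{\lambda}+C\sqrt\kappa\Big\}.\label{cr}
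\end{gather}
In particular, if $\kappa\to0$ and $(\delta+\lambda)/\kappa\to\infty$, then $\mathrm{CR}\to0$ in probability.
\end{theorem}

Theorem \ref{t1} applies both to fixed $p$ and to $p$ as large as a small multiple of $n$. It shows that even a vanishing penalty, imposed only at the training points, removes crossing at new points.

We next look inside the critical window. Under (C4), the value $q_0=q(f_{\tau_1}(x)\mid x)$ does not depend on $x$. Given the data, the rescaled gap at a new covariate is normal:
\[
\frac{q_0}{\kappa}\{\hat f_2(X)-\hat f_1(X)\}\sim N(\hat m,\hat s^2).
\]
If $\delta/\kappa\to c$, the true gap on this scale tends to the constant $c$.

\begin{theorem}[The crossing law]\label{t2}
Assume (C1)--(C4).

(i) If $\delta/\kappa\to c\in(0,\infty)$ and $\lambda/\kappa\to0$, then $(\hat m,\hat s)\to(c,s_c)$ and
\[
\mathrm{CR}\longrightarrow\Psi(c)
\]
in probability.

(ii) If $\delta/\kappa\to0$ and $\lambda=0$, then $(\mathrm{CR}-1/2)\one(\tilde b_1\ne\tilde b_2)\to0$ in probability.
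\end{theorem}

Thus the scale $p/n$ in Theorem \ref{t1} cannot be lowered, either for $\delta$ or for $\lambda$. Solving (\ref{fix}) gives $\Psi(1)\approx0.14$ and $\Psi(5)\approx0.01$. With 100 observations per coefficient, the limit law predicts that two adjacent percentiles are in the wrong order at about 14\% of new covariates.

\begin{theorem}[Effect of the ReLU penalty]\label{t3}
Assume (C1)--(C4), and let $\delta/\kappa\to c\in[0,\infty)$ and $\lambda/\kappa\to\ell\in[0,\infty]$.

(i) Let $\ell>0$. If $c<c^*(\ell)$, then with probability tending to one, $\tilde b_1$ and $\tilde b_2$ both equal the regression quantile at level $(\tau_1+\tau_2)/2$. If $c>c^*(\ell)$, then $\P(\tilde b_1=\tilde b_2)\to0$.

(ii) If $\ell=\infty$, then $\mathrm{CR}\to0$ and $(\hat m,\hat s)\to((c-1/2)_+,0)$ in probability.

(iii) Suppose that $c<1/2$, or that $c>1/2$ and $\ell<\infty$. Then there is $\epsilon_0>0$ such that $\P(\tilde b_1=\tilde b_2\text{ or }\mathrm{CR}\ge\epsilon_0)\to1$.
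\end{theorem}

Theorems \ref{t1} and \ref{t3} together identify the resolution limit of the method.

\begin{corollary}\label{cor}
Assume (C1)--(C4), and let $n\delta/p\to c\in[0,\infty]$ with $c\neq1/2$, and $n\lambda/p\to\ell\in[0,\infty]$. Then $\nu\{\hat f_1<\hat f_2\}\to1$ in probability if and only if either $c=\infty$, or $c>1/2$ and $\ell=\infty$.
\end{corollary}

\begin{remark}
The proofs view the sample from one fitted quantile. We extend the finite-sample density of Koenker and Bassett (1978) so that it also records the regression rank scores (Gutenbrunner and Jure\v ckov\'a, 1992). This shows that the observations near the fitted plane behave like a Poisson process independent of the fit, up to a likelihood factor $e^{o(p)}$. The step from one level to the other then solves a convex program with a fresh Gaussian design. The idea of applying Gordon's inequality after conditioning on a first estimator appears, in a different form, in Celentano and Montanari (2024).
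\end{remark}

\section{Concluding remarks}

Crossing of linear regression quantiles is governed by $n\delta/p$, the expected number of observations between the two true curves per fitted coefficient. Separate fits are ordered when this number diverges. Under a Gaussian design, a ReLU penalty much larger than $p/n$ orders them as soon as this number exceeds $1/2$, and merges them below $1/2$.

Our results concern two levels and a correctly specified model that is linear in a fixed set of features. They do not cover networks with trained hidden layers. The exact limits are proved only for Gaussian designs. For $0<\ell<\infty$ we have located the fusion threshold, but have not computed the limiting crossing rate above it.

\appendix
\section{Appendix: Proofs}

We write $|\cdot|$ for the Euclidean norm. The letters $C,c_1$ denote positive constants that may change between lines and do not depend on $n,d,\delta,\lambda$. We use two published results.

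\emph{Maximum of a density} (Bobkov and Chistyakov, 2014). If independent random vectors in $\R^d$ have densities bounded by $M_1,\dots,M_k$, then their sum has a density bounded by $(e^{-1}\sum_iM_i^{-2/d})^{-d/2}$.

\emph{Gaussian min-max theorem} (Gordon, 1988; Thrampoulidis et al., 2015). Let the matrix $\mathbf X$ and the vectors $\xi,\zeta$ have independent standard normal entries. For compact sets $S,S'$ and a continuous function $\psi$, put
\[
P=\min_{w\in S}\max_{\gamma\in S'}\{\gamma^\top\mathbf Xw+\psi(\gamma)\},\qquad P'=\min_{w\in S}\max_{\gamma\in S'}\{|w|\xi^\top\gamma+|\gamma|\zeta^\top w+\psi(\gamma)\}.
\]
Then $\P(P<t)\le2\P(P'\le t)$. If $S,S'$ are convex and $\psi$ is concave, then also $\P(P>t)\le2\P(P'\ge t)$.

We also use the identity
\begin{equation}\label{amgm}
-ab=\sup_{t>0}\{-ta^2/2-b^2/(2t)\},\qquad a,b\ge0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{fun}]
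(i) The ratio $g(x)/x^2$ decreases strictly from $1$ to $0$ in $|x|$. This settles the case $c=0$. For $c>0$, zero is not a root, and with $\mu=c/s$ the equation reads $s^{-2}\E g(s(\mu+G))=1$. The left side decreases strictly in $s$ from $1+\mu^2$ to $0$, and increases strictly in $\mu>0$. So each $\mu>0$ determines a unique $s(\mu)$, which is continuous and increasing in $\mu$. Hence $\mu\mapsto c=\mu s(\mu)$ is an increasing bijection of $(0,\infty)$, and $\Psi(c)=\Phi(-\mu)$.

As $c\to0$, $s_c$ is bounded and $c=o(s_c)$. The equation says that $c^2$ is the mean of $x^2-g(x)\asymp\min(|x|^3,x^2)$ at $x=c+s_cG$. Thus $c^2\asymp s_c^3$ and $\mu\asymp c^{1/3}$. As $c\to\infty$, the bound $s_c^2\le c+s_c$ gives $s_c=O(\sqrt c)$, so $\E g(c+s_cG)=c-1/3+o(1)$.

(ii) Let $U$ be uniform on $[0,1]$ and independent of $G$. We have
\begin{equation}\label{basicenv}
\E\max_{|\gamma|\le U}(\gamma x-t\gamma^2/2)=\int_0^1(1-\gamma)(|x|-t\gamma)_+\,d\gamma .
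\end{equation}
By (\ref{amgm}), $B(u,s)$ is therefore the supremum of $\E\gamma(u+sG)-s(\E\gamma^2)^{1/2}$ over random variables $\gamma$ with $|\gamma|\le U$. This gives nonnegativity, Lipschitz continuity, homogeneity and $B(u,0)=|u|/2$. As $t\to\infty$, $t$ times (\ref{basicenv}) increases to $x^2/2$, so $B(u,s)>0$ for $u\neq0$. The claims on $c^*$ follow because $\E(1+sG)_-$ increases continuously and strictly from $0$ to $\infty$.
\end{proof}

\subsection{The sample as seen from a regression quantile}

Fix a level $\tau$ satisfying (C2) and (C3), and let $n>p$. Let $\hat b=\hat b(\tau)$ minimize $\sum_i\rho_\tau(Y_i-Z_i^\top b)$, with residuals $r_i$. Almost surely, any $p$ of the $Z_i$ are linearly independent, and no $p+1$ observations lie on a hyperplane. We may thus take a minimizer with exactly $p$ zero residuals. Call their index set $I$ the \emph{basis}. Optimality means that
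\begin{equation}\label{kkt}
\sum_{i=1}^n\alpha_iZ_i=0,\qquad\alpha_i=a_i-1+\tau,
\end{equation}
where $a_i=\one(r_i>0)$ for $i\notin I$ and $a_i\in[0,1]$ for $i\in I$.

Almost surely $0<a_i<1$ for all $i\in I$. Otherwise, a combination of $n-d$ of the $Z_i$ with coefficients in $\{\tau,\tau-1\}$ would lie in the span of the other $d$. Each of these finitely many events is null, because $X$ has a density.

By (\ref{kkt}),
\[
H(v):=\sum_i\{\rho_\tau(r_i-Z_i^\top v)-\rho_\tau(r_i)\}=\sum_iL(Z_i^\top v;r_i,a_i),
\]
where
\[
L(x;r,a)=|x-r|/2-|r|/2+(a-1/2)x .
\]
For $i\in I$ this is $a_ix_++(1-a_i)x_-$. For $i\notin I$ it is $\int_0^x\{\one(r_i\le t)-\one(r_i\le0)\}dt$, as in Knight (1998). Each term is convex, nonnegative and $1$-Lipschitz in $x$, and is at most $(|x|-|r_i|)_+$. In particular, $H(v)>0$ for $v\ne0$, so $\hat b$ is unique. At another level $\tau'$, the check loss at $\hat b+v$ equals, up to a constant,
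\begin{equation}\label{shift}
H(v)-(\tau'-\tau)\sum_iZ_i^\top v .
\end{equation}
Let $\mathbf Z_I$ be the $p\times p$ matrix with rows $Z_i^\top$, $i\in I$.

\begin{lemma}[Exact formula]\label{exact}
Let $I=\{1,\dots,p\}$, let $J$ be a set of $k\ge1$ other indices, and let $\mathcal A\subset\R$ be a Borel set. Let $\Theta\ge0$ be a function of $\hat b$ and $(Z_i,r_i,a_i)_{i\notin J}$. Then
\begin{multline}\label{kr}
\E[\Theta;\ I\text{ is the basis and }r_i\in\mathcal A\text{ for all }i\in J]\\
=\int_{\R^p}\E\Big[\Theta\,(\det\mathbf Z_I)^2\prod_{i\in I}q(Z_i^\top b\mid X_i)\ \pi_b^{*k}\Big(-\sum_{i\notin J}\alpha_iZ_i\Big)\Big]db .
\end{multline}
On the right, $\hat b$ is replaced by $b$, with $r_i=0$ for $i\in I$ and $r_i=Y_i-Z_i^\top b$ otherwise. The scores $a_1,\dots,a_d$ are independent uniform variables on $[0,1]$, independent of the data, and $a_p\in[0,1)$ is determined by $\sum_{i\in I}a_i\equiv-n\tau \pmod 1$. The measure $\pi_b$ is the law of $\{\tau-\one(r\le0)\}Z$ restricted to $r=Y-Z^\top b\in\mathcal A$. Finally, $\pi_b^{*k}$ is the density of its $k$-fold convolution with respect to counting measure on $k\tau+\mathbb Z$ times Lebesgue measure on $\R^d$.
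\end{lemma}

\begin{proof}
Given the covariates, $b=\mathbf Z_I^{-1}(Y_i)_{i\in I}$ has density $|\det\mathbf Z_I|\prod_{i\in I}q(Z_i^\top b\mid X_i)$. The set $I$ is the basis exactly when the solution $(a_i)_{i\in I}$ of (\ref{kkt}) lies in $(0,1)^p$, up to a null event.

Condition on $b$, on $\mathbf Z_I$, and on the observations outside $I\cup J$. Then (\ref{kkt}) is an affine bijection between $(a_i)_{i\in I}$ and $\sum_{i\in J}\alpha_iZ_i$. The lattice condition on the first coordinate of this sum is the stated congruence. When that coordinate is fixed, the map from $(a_1,\dots,a_d)$ to the other $d$ coordinates has Jacobian $|\det(X_1-X_p,\dots,X_d-X_p)|=|\det\mathbf Z_I|$. Changing variables and summing over the first coordinate gives (\ref{kr}).
\end{proof}

\begin{lemma}[First transfer bound]\label{crude}
Assume (C1)--(C3). Split the non-basic observations into two halves by the order of their indices. Let $E(\hat b)$ be an event determined by $\hat b$, $\mathbf Z_I$ and one of the halves. If $M\sqrt\kappa$ and $\kappa$ are small enough in terms of $K$, then
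\[
\P\{E(\hat b),\ |\hat b-b_\tau|\le M\sqrt\kappa\}\le(CM)^p\sup_{|b-b_\tau|\le M\sqrt\kappa}\E\big[\one_{E(b)}(\det\mathbf Z_I)^2/p!\big],
\]
where $C=C(K)$, and on the right $I$ and the halves are fixed index sets. Moreover, $\E(\det\mathbf Z_I)^2=p!$ for fixed $I$.
\end{lemma}

\begin{proof}
Apply (\ref{kr}) with $\mathcal A=\R$ and with $J$ the other half. For $b$ in the ball, both signs of $r$ have probability at least $c_1$. So the first coordinate of $\sum_{i\in J}\alpha_iZ_i$ has atoms of mass at most $C/\sqrt n$. Given the signs, the vectors $\alpha_iX_i$ are independent with densities bounded by $C^d$. The bound of Bobkov and Chistyakov now gives $\pi_b^{*k}\le(C/n)^{p/2}$. There are at most $n^p/p!$ possible bases, $q\le K$, and the ball has volume at most $(CM/\sqrt n)^p$. Multiplying these bounds proves the inequality. The last claim follows by expanding the determinant and using $\E ZZ^\top=\mathrm{Id}$.
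\end{proof}

\begin{lemma}\label{net}
For $\varrho>0$ there is a set $\mathcal N$ of at most $C(K)^p$ points, each of norm $\varrho$ or $4\varrho$, with the following property. Suppose $Q$ is convex on $\R^p$, $Q(0)=0$, and
\begin{equation}\label{netc}
n|w|^2/(8K)\le Q(w)\le2Kn|w|^2\quad\text{for all }w\in\mathcal N.
\end{equation}
Then $|Q(w)|\le32Kn\varrho^2$ for $|w|\le2\varrho$, and $Q(w)\ge n\varrho|w|/(16K)$ for $|w|\ge\varrho$.
\end{lemma}

\begin{proof}
Take a $2\varrho$-net of the sphere of radius $4\varrho$, and a $t\varrho$-net of the sphere of radius $\varrho$, where $t=1/(512K^2)$. The convex hull of the first net contains the ball of radius $2\varrho$. Together with $Q(w)\ge-Q(-w)$, this gives the first claim. If $|w|=\varrho$, its nearest point $w'$ in the second net can be written as $(1-t)w+tw''$ with $|w''|\le2\varrho$. Hence $(1-t)Q(w)\ge Q(w')-32Ktn\varrho^2\ge n\varrho^2/(16K)$. Convexity along rays gives the second claim.
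\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We choose $\delta_0$ small in terms of $K$. We then choose $M_0$, $M_1$ and $M$ large, in this order, and finally take $\kappa$ small. Each of the finitely many exceptional events below can be given probability at most $(\epsilon/20)^p$.

\emph{Step 1: the usual rate.} For $\tau=\tau_j$, let
\[
Q(w)=\sum_i[\rho_\tau\{Y_i-Z_i^\top(b_\tau+w)\}-\rho_\tau(Y_i-Z_i^\top b_\tau)].
\]
Each summand is bounded by $|Z_i^\top w|$ in absolute value, and has mean
$\frac12\E\{q(f_\tau(X)\mid X)(Z^\top w)^2\}+O(|w|^3)$.
By Bernstein's inequality, (\ref{netc}) holds with $\varrho=M_0\sqrt\kappa$ except with probability $C^p\exp(-c_1M_0^2p)$. So $|\hat b(\tau_j)-b_{\tau_j}|\le M_0\sqrt\kappa$.

The pair $(b_{\tau_1},b_{\tau_2})$ incurs no penalty. Hence the two functions $Q$ have a nonpositive sum at a minimizer of (\ref{est}), and Lemma \ref{net} gives $|\tilde b_j-b_{\tau_j}|\le C\sqrt\kappa$. This proves (\ref{mod}) when $\delta>\delta_0$.

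\emph{Step 2: the fine scale.} Let $\delta\le\delta_0$ and $\tau=\tau_1$. Put $v^*=b_{\tau_2}-b_{\tau_1}$ and $D=Z^\top v^*$. By (C3), $\delta/K\le D\le2K\delta$. Define
\[
\varrho=M(\sqrt{\delta\kappa}+\kappa),\qquad Q_1=H,\qquad Q_2(w)=H(v^*+w)-H(v^*)-\delta\sum_iZ_i^\top w .
\]
We verify (\ref{netc}) for $Q_2$. The argument for $Q_1$ is the same, with the same $\varrho$ and with $v^*$ and $\delta$ replaced by zero.

Fix $w\in\mathcal N$ and a nonrandom $b$ with $|b-b_\tau|\le M_0\sqrt\kappa$. With $r=Y-Z^\top b$, a non-basic observation contributes
\[
T=\int_D^{D+Z^\top w}\{\one(r\le t)-\one(r\le0)-\delta\}\,dt .
\]
Since $q$ is Lipschitz, $|\P(0<r\le D\mid X)-\delta|\le KD|Z^\top(b-b_\tau)|$. Therefore
\[
\E T=\tfrac12\E\{q(f_\tau(X)\mid X)(Z^\top w)^2\}+O\big(\delta|b-b_\tau||w|+(|b-b_\tau|+\delta+|w|)|w|^2\big),
\]
with a constant depending only on $K$. As $\delta|b-b_\tau|\le M_0\varrho/M$, our choices give $|w|^2/(4K)\le\E T\le K|w|^2$.

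Also $|T|\le|Z^\top w|\{\one(|r|\le D+|Z^\top w|)+\delta\}$, so $\E|T|^k\le k!(C\varrho)^k(\delta+\varrho)$ for $k\ge2$. By Bernstein's inequality, the sum over either half differs from its mean by more than $n\varrho^2/(40K)$ with probability at most
\[
2\exp\{-c_1n\varrho^2/(\delta+\varrho)\}\le2\exp(-c_1Mp/2).
\]
Lemma \ref{crude} and a union bound over $\mathcal N$ transfer this to $b=\hat b$, at the cost of a factor $(CM_0)^p$. That factor is absorbed by taking $M$ large.

For the basis, let $S=p^{-1}\sup_{|w|=1}\sum_{i\in I}|Z_i^\top w|$. For fixed $I$, a net argument and (C1) give $\P(S>t)\le C^pe^{-c_1tp}$. The matrix $\mathbf Z_I$ maps the Euclidean unit ball into the $\ell_1$-ball of radius $Sp$. Comparing volumes gives $(\det\mathbf Z_I)^2/p!\le(e^3S^2)^p$. By Lemma \ref{crude}, the actual basis therefore satisfies $S\le M_1$ outside an exceptional event. Its contribution to $Q_2(w)$ is then at most $8M_1p\varrho\le n\varrho^2/(40K)$ in absolute value. This proves (\ref{netc}).

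\emph{Step 3: conclusion.} Write $\tilde b_1=\hat b+w_1$ and $\tilde b_2=\hat b+v^*+w_2$. By (\ref{shift}), the criterion equals $Q_1(w_1)+Q_2(w_2)$ plus the penalty, up to a constant. The penalty vanishes at $w_1=w_2=0$, so $Q_1(w_1)+Q_2(w_2)\le0$. Since $Q_1\ge0$, Lemma \ref{net} gives first $|w_2|\le\varrho$ and then $|w_1|\le C\varrho$. This proves (\ref{mod}). It also gives
\begin{equation}\label{tight}
|\tilde b_j-\hat b(\tau_1)|\le C(\delta+\kappa),\qquad j=1,2.
\end{equation}

For every $\delta$ we have $f_{\tau_2}-f_{\tau_1}\ge\delta/K$. So (\ref{mod}) and the tail bound in (C1) give the first bound in (\ref{cr}) when $\delta\ge\kappa$. That bound is trivial when $\delta<\kappa$, and it implies the second bound when $\delta>\delta_0$.

For $\delta\le\delta_0$, raise the intercept of $\tilde b_2$ slightly. The penalty decreases at rate $\lambda\,\#\{i:\hat f_2(X_i)<\hat f_1(X_i)\}$. By convexity and Lemma \ref{net}, $Q_2$ increases at rate at most $64Kn\varrho$. By optimality, the fraction of training points with crossing is at most $64K\varrho/\lambda$. The Vapnik--Chervonenkis inequality for half-spaces shows that $\mathrm{CR}$ exceeds this fraction by at most $C\sqrt\kappa$.

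The final assertion follows by passing to subsequences along which $\delta/\kappa$ either diverges or is bounded.
\end{proof}

\subsection{The Poisson approximation}

From now on assume (C1)--(C4) and $\delta=O(\kappa)$. The base level $\tau$ will be $\tau_1$ or $(\tau_1+\tau_2)/2$. The error densities at these two quantiles have ratio tending to one, and the preceding results apply to both levels after enlarging $K$. By equivariance we may assume that $b_\tau=0$, so that $Y$ is independent of $X$. We may also assume that the density $q$ of $Y$ has $q(0)=1$.

With probability tending to one, for all $k$, all index sets $\mathcal S$ of size $k$, and all $v$,
\begin{equation}\label{des}
\sum_{i\in\mathcal S}|Z_i^\top v|\le C\{\sqrt{kp}+k\sqrt{\log(e/\kappa)}\}|v| .
\end{equation}
Indeed, each vector $\sum_{i\in\mathcal S}\pm X_i$ is $N(0,k\,\mathrm{Id})$. A union bound shows that all these vectors have norm at most $\sqrt{kd}+Ck\sqrt{\log(en/k)}$. It remains to use $\log(en/k)\le\log(e/\kappa)+p/k$.

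Let $\eta=\kappa^{2/3}$. The \emph{local configuration} consists of the pairs $(Z_i,a_i)$ for $i\in I$, and the pairs $(Z_i,r_i/\kappa)$ with $0<|r_i|\le\eta$. Define a reference law $\P^0$ for it, with three independent parts:
\begin{itemize}
\item the $p$ basic covariates are independent copies of $Z$;
\item the basic scores have the law given in Lemma \ref{exact};
\item the rescaled residuals form a Poisson process of intensity $p$ on $[-\kappa^{-1/3},\kappa^{-1/3}]$, marked with independent copies of $Z$.
\end{itemize}

\begin{lemma}[Second transfer bound]\label{sharp}
Let $E_n$ be events in the local configuration, invariant under relabelling. If $\P^0(E_n)\le e^{-c_1p}$ for some $c_1>0$ and all large $n$, then $\P(E_n)\to0$.
\end{lemma}

\begin{proof}
Let $J=\{i:|r_i|>\eta\}$, $k=|J|$ and $N=n-p-k$. Consider the event
\[
\mathcal R=\Big\{|\hat b|\le M_0\sqrt\kappa,\quad N\le8Kn\eta,\quad\sum_{i\notin J}|Z_i^\top\hat b|\le p\kappa^{1/7}\Big\}.
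\]
Its probability tends to one. The first condition is Step 1 above. The second follows from Lemma \ref{crude} and Chernoff's bound for each half, because $n\eta/p\to\infty$. The third then follows from (\ref{des}), because $n\eta\sqrt\kappa=p\kappa^{1/6}$.

Apply (\ref{kr}) with $\mathcal A=\{|r|>\eta\}$. Take $\Theta$ to be the indicator that $E_n\cap\mathcal R$ holds and that $|r_i|\le\eta$ for all $i\notin J$. Write the expectation over the $N$ near residuals as an integral against their densities $q(r_i+Z_i^\top b)$. All estimates below are uniform on $\mathcal R$. First, since $n\eta^2=o(p)$,
\begin{equation}\label{qprod}
\prod_{i\notin J}q(r_i+Z_i^\top b)\le\exp(KN\eta+Kp\kappa^{1/7})=e^{o(p)} .
\end{equation}

Next we bound $\pi_b^{*k}(y)$ at $y=-\sum_{i\notin J}\alpha_iZ_i$. Put $\sigma^2=\tau(1-\tau)$ and $\theta=b/\sigma^2$. Exponential tilting gives
\[
\pi_b^{*k}(y)=e^{-\theta^\top y}\Lambda^k\,\tilde\pi^{*k}(y),\qquad\Lambda=\E[e^{\alpha\theta^\top Z};|r|>\eta],
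\]
where $\alpha=\tau-\one(r\le0)$ and $\tilde\pi$ is the tilted probability law. On $\mathcal R$ we have $\theta^\top y=o(p)$. Also $\E(\alpha\mid X)=-Z^\top b+O((Z^\top b)^2)$ and $\alpha^2=\sigma^2+(2\tau-1)\alpha$. A second-order expansion therefore gives
\[
\Lambda=1-\frac{|b|^2}{2\sigma^2}-2\eta+O(|b|^3+\eta|b|+\eta^2).
\]
The remainder is $o(\kappa)$, and $k=n-O(n\eta)$. Hence $\Lambda^k=\exp\{-n|b|^2/(2\sigma^2)-2n\eta+o(p)\}$.

To bound $\tilde\pi^{*k}(y)$, split $X$ into its component along the slope part of $b$ and the $d-1$ orthogonal components. Under the tilted law, the following statements hold.
\begin{itemize}
\item The sum $\sum_{i\in J}\alpha_i$ has atoms of mass at most $C/\sqrt n$.
\item Given the signs, the components along the slope are independent with bounded densities. So their sum with weights $\alpha_i$ has density at most $C/\sqrt n$.
\item The orthogonal components are standard normal and independent of the rest. Their weighted sum is normal, with variance $\sum_{i\in J}\alpha_i^2$ in each coordinate. When $\sum_{i\in J}\alpha_i$ equals the first coordinate $y_0$ of $y$, this variance is $k\sigma^2+(2\tau-1)y_0=n\sigma^2\{1+o(1)\}$, since $|y_0|\le p+N$.
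\end{itemize}
As $p\to\infty$, we conclude that
\begin{equation}\label{pib}
\pi_b^{*k}(y)\le e^{o(p)}e^{-2n\eta}(2\pi n\sigma^2)^{-p/2}\exp\{-n|b|^2/(2\sigma^2)\}.
\end{equation}

The right side of (\ref{pib}) integrates over $b\in\R^p$ to $e^{o(p)}e^{-2n\eta}n^{-p}$. There are at most $n^{p+N}/(p!\,N!)$ choices of $I$ and $J$. The factor $e^{-2n\eta}n^N/N!$ is the density of a Poisson process of intensity $n$ on $[-\eta,\eta]$. Using (\ref{qprod}) and summing over $N$, we get
\[
\P(E_n\cap\mathcal R)\le e^{o(p)}\,\E^0[\one_{E_n}(\det\mathbf Z_I)^2/p!].
\]
By Gram--Schmidt orthogonalization of the columns, $(\det\mathbf Z_I)^2$ is distributed under $\P^0$ as $p\prod_{j=1}^d\chi_j^2$, with independent factors. So $\E^0(\det\mathbf Z_I)^4/(p!)^2=p(p+1)/2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{The limiting variational problem}

For $v=(u,w)\in\R\times\R^d$, define
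\[
H_n(v)=\frac{H(\kappa v)}{p\kappa}=\frac1p\sum_iL(Z_i^\top v;r_i/\kappa,a_i),\qquad B_n(v)=\frac1p\sum_{i\in I}2\min(a_i,1-a_i)|Z_i^\top v| .
\]
The possible pairs $(r,a)$ correspond one-to-one to the numbers $y=r+a-1/2\in\R$. Under $\P^0$, apart from the single score $a_p$, the basic points are uniform on $|y|\le1/2$. The other points have intensity $p$ on $1/2<|y|\le1/2+\kappa^{-1/3}$. For $m\ge0$ put
\begin{align*}
L_{y,m}(x)&=\tfrac12\{L(x-m/2;r,a)+L(x+m/2;r,a)\}\\
&=\tfrac12\max(|x-r|,m/2)-|r|/2+(a-1/2)x .
\end{align*}
Write $e_tL(x)=\min_{x'}\{L(x')+(x-x')^2/(2t)\}$ for the Moreau envelope, and define
\[
A(u,m,s)=\sup_{t>0}\Big\{\int_\R\E\,e_tL_{y,m}(u+sG)\,dy-\frac{s^2}{2t}\Big\}.
\]

\begin{lemma}\label{var}
The function $A$ is continuous. For all $R,\epsilon>0$ there is $\epsilon'>0$ such that each of the following holds with probability tending to one.

(a) For all $v_j=(u_j,w_j)$ with $|v_j|\le R$ and $|w_1-w_2|\le\epsilon'$,
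\[
\frac{H_n(v_1)+H_n(v_2)}2\ge A\Big(\frac{u_1+u_2}2,|u_2-u_1|,|w_1|\Big)-\epsilon,\qquad B_n(v_1)\ge B(u_1,|w_1|)-\epsilon .
\]

(b) For a given $(u,m,s)$, there are $w,w'$ of norm at most $s$ with
\[
\frac{H_n(u-m/2,w)+H_n(u+m/2,w)}2\le A(u,m,s)+\epsilon,\qquad B_n(u,w')\le B(u,s)+\epsilon .
\]
\end{lemma}

\begin{proof}
We first work under $\P^0$. Every approximation below holds to any fixed accuracy, outside an event whose probability is exponentially small in $p$.

Keep only the basis and the points with rescaled residual at most $T$ in absolute value, where $T\ge1$ is fixed. Let $A_T$ be defined like $A$, with the integral restricted to $|y|\le T+1/2$. There are at most $CTp$ retained points. Write $L_i=L_{y_i,m}$ and condition on the $y_i$. The convex conjugate $L_i^*$ is continuous on its domain $[a_i-1,a_i]$, and
\[
\sum_iL_i(u+X_i^\top w)=\max_\gamma\sum_i\{\gamma_iX_i^\top w+\gamma_iu-L_i^*(\gamma_i)\}.
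\]
Apply the Gaussian min-max theorem, noting that the best direction for $w$ in $P'$ is $-\zeta$. After division by $p$, it bounds the minimum over $|w|=s$ from below, and the minimum over $|w|\le s$ from above, in terms of the same variable
\begin{equation}\label{ao}
\frac1p\max_\gamma\Big[\sum_i\{\gamma_i(u+s\xi_i)-L_i^*(\gamma_i)\}-s|\zeta||\gamma|\Big].
\end{equation}
Since $|\gamma|^2\le CTp$, we may replace $|\zeta|$ by $\sqrt p$. By (\ref{amgm}), the variable then becomes
\[
\sup_{t>0}\Big\{\frac1p\sum_ie_tL_i(u+s\xi_i)-\frac{s^2}{2t}\Big\}.
\]
We have $0\le e_tL_i(x)\le|x|+m/2$. So for each $t\in[0,\infty]$, Chernoff's bound shows that the average converges to the corresponding integral. Both are monotone in $t$, and the limit is continuous on $[0,\infty]$, so the convergence is uniform in $t$. Thus (\ref{ao}) converges to $A_T(u,m,s)$.

The expression (\ref{ao}) is $CT$-Lipschitz in $(u,m,s)$, and hence so is $A_T$. The truncated version of $H_n$ is $CT$-Lipschitz in $v$, by the operator norm bound for Gaussian matrices. A finite grid in $(u,m,s)$ therefore gives (a) for the truncated function, with $A_T$ in place of $A$. The discarded terms are nonnegative. Moreover,
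\[
0\le A-A_T\le\int_{|r|>T}\E(|u+sG|+m/2-|r|)_+\,dr,
\]
which tends to zero locally uniformly as $T\to\infty$. This proves continuity of $A$, and (a) for the sum over the local configuration.

For (b), let $w$ minimize the truncated function over $|w|\le s$. The remaining Poisson points are independent of $w$. By Campbell's formula, the sum $\Sigma$ of their losses satisfies
\[
\E^0e^{\Sigma}\le\exp\Big[p\int_{|r|>T}\E\big\{e^{(|u|+m/2+s|G|-|r|)_+}-1\big\}dr\Big].
\]
For large $T$ the integral is below $\epsilon/8$, and then $\P^0(\Sigma>\epsilon p/4)\le e^{-\epsilon p/8}$. This proves (b) for the sum over the local configuration.

The claims on $B_n$ follow from the same argument, applied to the losses $2\min(a_i,1-a_i)|x|$ of the basic points alone. For $i\le d$ their coefficients are independent and uniform on $[0,1]$, so (\ref{basicenv}) identifies the limit as $B$.

Lemma \ref{sharp} transfers all these statements to $\P$. It remains to add the points with $|r_i|>\eta$. By (\ref{des}), their total contribution to $H_n(v)$ is at most
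\[
\frac1p\max_{k\ge0}\big[C|v|\{\sqrt{kp}+k\sqrt{\log(e/\kappa)}\}-k\kappa^{-1/3}\big]=O(\kappa^{1/3}),
\]
uniformly over bounded $v$.
\end{proof}

The variational problem has a closed-form solution.

\begin{lemma}\label{solve}
We have $A(u,m,s)\ge u^2/2+m(m+1)/8$. For each $(u,m)$, equality holds for some $s\ge0$. When $m=0$, equality holds if and only if $s^2=\E g(u+sG)$.
\end{lemma}

\begin{proof}
Let $\phi_m$ be the Moreau envelope of $\frac12\max(|\cdot|,m/2)$ at $t=1$. Then $\phi_0(y)=y^2/2$ for $|y|\le1/2$, and $\phi_0(y)=|y|/2-1/8$ otherwise. Also $\phi_m(y)=m/4+\phi_0((|y|-m/2)_+)$.

For $y=r+a-1/2$, we have $\phi_0'(y)=a-1/2$ and $\phi_0(y)=|r|/2+(a-1/2)^2/2$. Completing the square gives
\[
e_1L_{y,m}(x)=\phi_m(y-x)-\phi_0(y)+x\phi_0'(y).
\]
Since $\int\phi_0''=1$ and $\int(\phi_m-\phi_0)=m(m+1)/8$, it follows that
\[
\int_\R e_1L_{y,m}(x)\,dy=x^2/2+m(m+1)/8 .
\]
So the value at $t=1$ in the definition of $A$ is $u^2/2+m(m+1)/8$, whatever the value of $s$.

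The expression being maximized is concave in $1/t$, because each envelope is a minimum of affine functions of $1/t$. Its derivative with respect to $1/t$ at $t=1$ is $\{\E g_m(u+sG)-s^2\}/2$, where
\[
g_m(x)=\int_\R\{(e_1L_{y,m})'(x)\}^2dy=\int_\R\{\phi_0'(y)-\phi_m'(y-x)\}^2dy .
\]
Differentiation under the integral is justified because $(e_tL_{y,m})'(x)$ is bounded by one and vanishes for $|r|>|x|+m/2$. Thus equality holds exactly when $s^2=\E g_m(u+sG)$. This equation has a root, since $g_m$ is continuous and $0\le g_m(x)\le2|x|+m+1$. Finally, $\phi_0''=\one_{[-1/2,1/2]}$ gives
\[
g_0(x)=\int_0^{|x|}\!\!\int_0^{|x|}(1-|t-t'|)_+\,dt\,dt'=g(x).\qedhere
\]
\end{proof}

\subsection{Proofs of the limit theorems}

Write $\tilde b_j=\hat b(\tau)+\kappa\hat v_j$, with $\hat v_j=(\hat u_j,\hat w_j)$. Up to a factor tending to one, $\hat m=\hat u_2-\hat u_1$ and $\hat s=|\hat w_2-\hat w_1|$. By (\ref{tight}), applied also to the unpenalized fits at $\tau_1$ and $\tau$, there is a constant $R$ such that $|\hat v_j|\le R$ with probability tending to one.

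Let $\bar Z=n^{-1}\sum_iZ_i$ and $V_n(v)=n^{-1}\sum_i(Z_i^\top v)_-$. Symmetrization and contraction show that, uniformly over bounded $v=(u,w)$,
\[
\bar Z^\top v=u+O_P(\sqrt\kappa),\qquad V_n(v)=\E(u+|w|G)_-+O_P(\sqrt\kappa).
\]
By (\ref{shift}), the pair $(\hat v_1,\hat v_2)$ minimizes
\[
W(v_1,v_2)=\sum_{j=1}^2\Big\{H_n(v_j)-\frac{\tau_j-\tau}\kappa\bar Z^\top v_j\Big\}+\frac\lambda\kappa V_n(v_2-v_1),
\]
and $W(0,0)=0$.

\begin{proof}[Proof of Theorem \ref{t2}]
Take $\tau=\tau_1$.

(i) On bounded sets, $W=H_n(v_1)+H_n(v_2)-cu_2+o_P(1)$. Take $v_1=0$, and choose $v_2$ by Lemma \ref{var}(b) with $(u,m,s)=(c,0,s_c)$. By Lemma \ref{solve}, this gives $\min W\le-c^2/2+o_P(1)$. Now apply Lemma \ref{var}(a) to each $\hat v_j$, with both arguments equal. We obtain
\[
A(\hat u_1,0,|\hat w_1|)+A(\hat u_2,0,|\hat w_2|)-c\hat u_2\le-c^2/2+o_P(1).
\]
The left side is a continuous function of $(\hat u_1,|\hat w_1|,\hat u_2,|\hat w_2|)$. By Lemmas \ref{solve} and \ref{fun}, its minimum is $-c^2/2$, attained only at $(0,0,c,s_c)$. By compactness, $(\hat m,\hat s)\to(c,s_c)$, and so $\mathrm{CR}=\Phi(-\hat m/\hat s)\to\Psi(c)$.

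(ii) Here $\hat v_1=0$ and $B_n(\hat v_2)/2\le H_n(\hat v_2)\le(\delta/\kappa)\bar Z^\top\hat v_2$. If $\hat v_2\ne0$, put $(u,w)=\hat v_2/|\hat v_2|$. Homogeneity of $B_n$ and Lemma \ref{var}(a) give $B(u,|w|)=o_P(1)$. By Lemma \ref{fun}(ii), $u=o_P(1)$, and so $\mathrm{CR}=\Phi(-u/|w|)=1/2+o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Take $\tau=(\tau_1+\tau_2)/2$, and define the positively homogeneous function
\[
\Gamma_n(v)=B_n(v)-(\delta/\kappa)\bar Z^\top v+2(\lambda/\kappa)V_n(v).
\]
For a basic point, $L(x_1;0,a)+L(x_2;0,a)\ge\min(a,1-a)|x_2-x_1|$. Hence
\begin{equation}\label{gam}
W(v_1,v_2)\ge\Gamma_n(v_2-v_1)/2 .
\end{equation}
For a given difference $x_2-x_1$, equality in the pointwise bound is attained with $x_1=0$ or with $x_2=0$. Since $\mathbf Z_I$ is invertible, for any $v$ we can choose $v_1$ so that the pair $(v_1,v_1+v)$ attains it at every basic point. The non-basic terms vanish near the origin. Therefore
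\begin{equation}\label{gameq}
W(tv_1,tv_1+tv)=t\,\Gamma_n(v)/2\quad\text{for all sufficiently small }t>0.
\end{equation}

\emph{Part (ii).} Theorem \ref{t1} gives $\mathrm{CR}\to0$. Put $m_0=(c-1/2)_+$. By Lemmas \ref{var}(b) and \ref{solve}, there is a bounded pair
\[
\mathbf v^\parallel=\big((-m_0/2,w),(m_0/2,w)\big)
\]
with zero penalty and
\[
W(\mathbf v^\parallel)\le m_0(m_0+1)/4-cm_0/2+o_P(1)=-m_0^2/4+o_P(1).
\]
At the minimizer $W\le0$, so $(\lambda/\kappa)V_n(\hat v_2-\hat v_1)=O_P(1)$. Thus $\E_G(\hat m+\hat sG)_-\to0$. As $\hat m$ is bounded, this forces $\hat s\to0$. Lemmas \ref{var}(a) and \ref{solve} now give
\begin{equation}\label{par}
W(\hat v_1,\hat v_2)\ge|\hat m|(|\hat m|+1)/4-c\hat m/2-o_P(1).
\end{equation}
The function $m\mapsto|m|(|m|+1)/4-cm/2$ has minimum $-m_0^2/4$, attained only at $m_0$. Hence $\hat m\to m_0$.

\emph{Part (i).} First let $0<\ell<\infty$ and $c<c^*(\ell)$. The continuous function
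\[
B(u,s)-cu+2\ell\,\E(u+sG)_-
\]
is positive on the half-circle $u^2+s^2=1$, $s\ge0$. For $u>0$ this follows from homogeneity and the definition of $c^*$. For $u\le0$ it holds because the last term is positive and the others are nonnegative. By Lemma \ref{var}(a), with probability tending to one, $\Gamma_n(v)>0$ for all $v\ne0$. Then (\ref{gam}) forces $\hat v_1=\hat v_2$. Since $W(v,v)=2H_n(v)$, both are zero. If $\ell=\infty$ and $c<1/2$, choose a finite $\ell'$ with $c<c^*(\ell')$, and use the monotonicity of $\Gamma_n$ in $\lambda$.

Next let $\ell<\infty$ and $c>c^*(\ell)$. Choose $s$ with $B(1,s)+2\ell\,\E(1+sG)_-<c$. Since $\E(1+sG)_-$ increases in $s$, Lemma \ref{var}(b) provides $w'$ with $\Gamma_n(1,w')<0$, with probability tending to one. By (\ref{gameq}), $\min W<0$, whereas $W(v,v)\ge0$ for all $v$. So $\hat v_1\ne\hat v_2$. The case $\ell=\infty$, $c>1/2$ follows from part (ii).

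\emph{Part (iii).} Let $c<1/2$. Suppose $\hat v_1\ne\hat v_2$, and let $(u,w)$ be the unit vector in the direction of $\hat v_2-\hat v_1$. By (\ref{gam}) and Lemma \ref{var}(a), $B(u,|w|)\le cu+o_P(1)$. Since $B(1,0)=1/2>c$, the point $(u,|w|)$ stays a fixed distance away from $(1,0)$. So $\mathrm{CR}=\P_G(u+|w|G<0)$ is bounded below.

Now let $c>1/2$ and $\ell<\infty$. Apply Lemmas \ref{var}(b) and \ref{solve} with $m=0$ and $u=\mp c/2$. This gives a bounded pair $\mathbf v^0$, with intercepts $\mp c/2$, at which the unpenalized part of $W$ is at most $-c^2/4+o_P(1)$. For fixed $t\in(0,1)$, the pair $(1-t)\mathbf v^\parallel+t\mathbf v^0$ has intercept gap at least $m_0>0$, and slope gap of norm at most $Ct$. By convexity of the unpenalized part,
\[
\min W\le-m_0^2/4-t(c^2-m_0^2)/4+\ell\,\E(m_0+CtG)_-+o_P(1).
\]
The expectation is $o(t)$ as $t\to0$. So for some $\epsilon>0$, we have $\min W\le-m_0^2/4-3\epsilon$ with probability tending to one.

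Let $\epsilon'$ be given by Lemma \ref{var} for this $\epsilon$. If $|\hat w_2-\hat w_1|\le\epsilon'$, the argument for (\ref{par}) would give $\min W\ge-m_0^2/4-2\epsilon-o_P(1)$. Hence, with probability tending to one, $|\hat w_2-\hat w_1|>\epsilon'$ and $\mathrm{CR}\ge\Phi(-2R/\epsilon')$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\tilde b_1\ne\tilde b_2$, then $\nu\{\hat f_1<\hat f_2\}=1-\mathrm{CR}$. Otherwise this measure is zero. Sufficiency follows from (\ref{mod}) and (\ref{cr}) when $c=\infty$, and from Theorem \ref{t3}(ii) when $1/2<c<\infty$ and $\ell=\infty$. Theorem \ref{t3}(iii) covers all the remaining cases.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. \emph{NeurIPS} 34.

Bassett, G. and Koenker, R. (1982). An empirical quantile function for linear models with iid errors. \emph{J. Amer. Statist. Assoc.} 77.

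Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. \emph{J. Econometrics} 213.

Bobkov, S. G. and Chistyakov, G. P. (2014). Bounds on the maximum of the density for sums of independent random variables. \emph{J. Math. Sci.} 199.

Bondell, H. D., Reich, B. J. and Wang, H. (2010). Noncrossing quantile regression curve estimation. \emph{Biometrika} 97.

Celentano, M. and Montanari, A. (2024). Correlation adjusted debiased Lasso: debiasing the Lasso with inaccurate covariate model. \emph{J. R. Stat. Soc. B} 86.

Chernozhukov, V., Fern\'andez-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. \emph{Econometrica} 78.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci.} 110.

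Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317.

Gutenbrunner, C. and Jure\v ckov\'a, J. (1992). Regression rank scores and regression quantiles. \emph{Ann. Statist.} 20.

He, X. (1997). Quantile curves without crossing. \emph{Amer. Statist.} 51.

Huber, F., Poon, A. and Zhu, D. (2026). Soft-noncrossing Bayesian panel quantile regression for measuring climate tail risk. arXiv:2608.04664.

Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26.

Koenker, R. (1984). A note on L-estimates for linear models. \emph{Statist. Probab. Lett.} 2.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.

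Neocleous, T. and Portnoy, S. (2008). On monotonicity of regression quantile functions. \emph{Statist. Probab. Lett.} 78.

Pan, X. and Zhou, W.-X. (2021). Multiplier bootstrap for quantile regression: non-asymptotic theory under random design. \emph{Inf. Inference} 10.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.} 40.

Szendrei, T., Bhattacharjee, A. and Schaffer, M. E. (2024). Fused LASSO as non-crossing quantile regression. Preprint.

Takeuchi, I., Le, Q. V., Sears, T. D. and Smola, A. J. (2006). Nonparametric quantile estimation. \emph{J. Mach. Learn. Res.} 7.

Tang, W., Shen, G., Lin, Y. and Huang, J. (2022). Nonparametric quantile regression: non-crossing constraints and conformal prediction. arXiv:2210.10161.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory} 64.

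Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{COLT} 28.
\par}

\end{document}
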